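# Closed-Form Reward Centroids for Inverse Reinforcement Learning via a Reduction to Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Lazzati and Metelli that gives the *centroid* of a bounded set of feasible rewards in Inverse Reinforcement Learning (IRL). For an optimal expert, the rescaled centroid takes only the values $1$, $0$ and $1/A$, where $A$ is the number of actions. The existing proof obtains these values by integrating over exponentially many regions and counting policies. In this paper, we show that one *volume-preserving* change of rewards turns the problem into independent one-state problems, where the formula follows from *symmetry* without evaluating any integral. For soft-optimal and Boltzmann experts, the set is a parallelepiped and the formula is its center. The proofs are self-contained. They also correct a hypothesis in the Boltzmann case.

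## 1 Introduction

Inverse Reinforcement Learning (IRL) [10] explains an expert's behavior through a reward function, which can then be optimized in another environment. Many rewards explain the same behavior, and they form the *feasible set* [7]. A learner who wants to do well on average over these rewards should plan with their mean [12].

In general, this mean is approximated by sampling [1, 12]. However, Lazzati and Metelli [5] designed priors under which it has a *closed form*, for three models of behavior. The substantial case is that of an optimal expert. After rescaling, the mean reward is the indicator of the expert's action in visited states, and it is the constant $1/A$ in all other states.

The transition probabilities enter this formula only through the set of visited states. In the proof of [5], which to our knowledge is the only one available, they cancel after the integrals have been computed. In this paper, we remove them at the start. The states then become independent and the actions interchangeable, and this determines the answer.

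**Contributions.**

- We construct a volume-preserving bijection that turns the bounded feasible set of an optimal expert into a product over states (Section 4.1).
- We deduce the three centroid formulas of [5] by symmetry (Section 4.2).
- We give the exact condition under which the centroid exists for a Boltzmann expert. The condition in [5] allows the set to be empty (Section 4.2).

Appendix A discusses further related work, and Appendices B and C contain the complete proofs. They use no result from the IRL literature.

## 2 Preliminaries

**Notation.** We view $q\in\mathbb R^{SA}$ as an array with rows $q(s,\cdot)$. For $v\in\mathbb R^S$, the array $q-v$ has entries $q(s,a)-v(s)$. Scalars are likewise subtracted entrywise. The *centroid* of a set is the mean of the uniform distribution on it, with volume measured in its affine hull. A *rescaling* is a map $r\mapsto\alpha r+c$ with scalars $\alpha>0$ and $c$.

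**Markov Decision Processes (MDPs).** We fix an arbitrary MDP without reward $(\mathcal S,\mathcal A,s_0,p,\gamma)$ [11]. It has $S$ states, $A$ actions, initial state $s_0$, transition model $p$ and discount factor $\gamma\in[0,1)$. Policies are stationary and may be stochastic. A policy *reaches* $s'$ from $s$ if $\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s')>0$ when it is started in $s$. We define
$$(Pv)(s,a):=\sum_{s'}p(s'|s,a)v(s'),\qquad (Bv)(s,a):=v(s)-\gamma(Pv)(s,a).$$
If $P_\pi$ is the state transition matrix of $\pi$, then $W_\pi:=I-\gamma P_\pi$ is invertible. For deterministic $\pi$,
$$(Bv)(s,\pi(s))=(W_\pi v)(s).\tag{1}$$
In particular, $B$ is injective.

**Value and advantage functions.** For a reward $r\in\mathbb R^{SA}$ and $\lambda\ge0$, let
$$V^\pi_\lambda(s;r):=\mathbb E_{\pi,s}\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\lambda\log\pi(a_t|s_t)\big),$$
where the trajectory starts in $s$. We set
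$$V^*_\lambda:=\max_\pi V^\pi_\lambda,\qquad Q^*_\lambda:=r+\gamma PV^*_\lambda,\qquad A^*_\lambda:=Q^*_\lambda-V^*_\lambda.$$
We omit the subscript when $\lambda=0$. We also write $A^\pi:=r-BV^\pi$, and we let $\Pi^*(r)$ be the set of policies with $V^\pi=V^*$ in every state.

**Inverse Reinforcement Learning (IRL).** Let $\pi_E$ be the expert's policy, and let $\mathcal S_E$ be the set of states it reaches from $s_0$. The feasible set $\mathcal R^m$ depends on the model of behavior $m$. It contains the rewards for which the following holds:

- OPT [10]: the deterministic policy $\pi_E$ maximizes $V^\pi(s_0;r)$.
- MCE [15]: $\pi_E$ maximizes $V^\pi_\lambda(s_0;r)$, for a fixed $\lambda>0$.
- BIRL [12]: $\pi_E(\cdot|s)\propto e^{Q^*(s,\cdot\,;r)/\beta}$ for all $s\in\mathcal S_E$, for a fixed $\beta>0$.

For MCE and BIRL we assume, as in [5], that $\pi_{\min}:=\min_{s,a}\pi_E(a|s)>0$.

## 3 Problem Setting and Existing Proof

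We first define the sets whose centroids are sought (Section 3.1), and then recall how [5] computes them (Section 3.2). All our comments on [5] refer to its arXiv version.

### 3.1 Problem Setting

Fix $C_1,C_2>0$, which may depend on $m$, and let $k_\pi:=|\det W_\pi|^{-1/S}$. The priors of [5] are uniform on the sets
$$
\begin{aligned}
\mathscr R^{\rm OPT}&:=\{r:\ \|V^\pi\|_\infty\le C_1k_\pi\text{ and }\|A^\pi\|_\infty\le C_2\text{ for all }\pi\in\Pi^*(r)\},\\
\mathscr R^{\rm MCE}&:=\{r:\ \|V^*_\lambda\|_\infty\le C_1\text{ and }\|A^*_\lambda\|_\infty\le C_2\},\\
\mathscr R^{\rm BIRL}&:=\{r:\ \|V^*\|_\infty\le C_1\text{ and }\|A^*\|_\infty\le C_2\}.
\end{aligned}
$$
The problem is to find the centroid of
$$K^m:=\mathscr R^m\cap\mathcal R^m.$$
The results of [5] are stated for $\int_{K^m}r\,dr$, which is a rescaling of the centroid.

### 3.2 Existing Proof

**Optimal experts.** The argument in [5, Appendices B, D.2 and E.2] has four stages:

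1. It uses three results from [6, 7] to split $K^{\rm OPT}$ into $A^{S-|\mathcal S_E|}$ regions and to parametrize each one.
2. It finds the determinant of each parametrization by repeated cofactor expansion.
3. It evaluates iterated integrals for the value and advantage coordinates of each region.
4. It adds the results by counting the policies that avoid a given action.

**Stochastic experts.** For MCE and BIRL, the feasible sets are parametrized with the help of [3, 13]. The centroids then come from the change of variables formula for manifolds.

## 4 Our Approach

When $\gamma=0$, an MDP is a collection of unrelated bandits, one per state. A reward $q$ then has optimal value $\max_aq(\cdot,a)$, and each constraint involves a single row of $q$. We show that every discount factor reduces to this case (Section 4.1), and then read off the centroids (Section 4.2).

### 4.1 Removing the Dynamics

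We need Bellman's optimality principle in the following form. For $x\in\mathbb R^A$, let $M_0(x):=\max_ax_a$, and let $M_\lambda(x):=\lambda\log\sum_ae^{x_a/\lambda}$ for $\lambda>0$. Call an array *$\lambda$-normal* if $M_\lambda$ vanishes on each of its rows.

**Lemma 1 (Bellman).** *Let $\lambda\ge0$.*

*(a) Every reward can be written uniquely as $r=\eta+BV$, with $\eta$ $\lambda$-normal and $V\in\mathbb R^S$. In this representation, $\eta=A^*_\lambda$ and $V=V^*_\lambda$.*

*(b) A policy $\pi$ attains $V^*_\lambda(s)$ if and only if, in every state it reaches from $s$, it plays only actions with $\eta=0$ (when $\lambda=0$), or it equals $e^{\eta/\lambda}$ (when $\lambda>0$).*

For $q\in\mathbb R^{SA}$, let $v_q(s):=\max_aq(s,a)$, and let $\pi_q(s)$ be the first maximizing action in some fixed order. Define
$$\boxed{\ \Phi(q):=(q-v_q)+k_{\pi_q}Bv_q.\ }\tag{2}$$

**Proposition 2.** *The map $\Phi$ is a volume-preserving bijection of $\mathbb R^{SA}$. The reward $\Phi(q)$ has*
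$$A^*=q-v_q,\qquad V^*=k_{\pi_q}v_q.\tag{3}$$

The factor $k_{\pi_q}$ does two jobs. It makes $\Phi$ preserve volume, and it turns the bound $\|V^\pi\|_\infty\le C_1k_\pi$ into $\|v_q\|_\infty\le C_1$. Thus, apart from ties, the constraints on $\Phi(q)$ become constraints on the separate rows of $q$.

### 4.2 Closed-Form Centroids by Symmetry

We can now state the results of [5].

**Theorem 3 (OPT).** *For every deterministic $\pi_E$, the centroid of $K^{\rm OPT}$ is a rescaling of*
$$
r^{\rm OPT}(s,a):=\begin{cases}1&\text{if }s\in\mathcal S_E\text{ and }a=\pi_E(s),\\0&\text{if }s\in\mathcal S_E\text{ and }a\ne\pi_E(s),\\1/A&\text{if }s\notin\mathcal S_E.\end{cases}
$$

**Theorem 4 (MCE).** *Let $\mathcal S_E=\mathcal S$. The set $K^{\rm MCE}$ is nonempty if and only if $C_2\ge\lambda\log(1/\pi_{\min})$. In that case, its centroid is*
$$\eta^{\rm MCE}(s,a):=\lambda\log\pi_E(a|s).$$

**Theorem 5 (BIRL).** *Let $\mathcal S_E=\mathcal S$ and $\kappa:=\max_{s,a,b}\pi_E(b|s)/\pi_E(a|s)$. The set $K^{\rm BIRL}$ is nonempty if and only if $C_2\ge\beta\log\kappa$. In that case, its centroid is*
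$$\eta^{\rm BIRL}(s,a):=\beta\log\frac{\pi_E(a|s)}{\max_b\pi_E(b|s)}.$$

Two symmetries prove Theorem 3. Reversing the sign of $v_q$ shows that the second term of Eq. (2) has mean zero. Permuting the actions within a row gives the mean of the first term, up to a positive factor that rescaling removes. Since no integral is evaluated, the same proof applies when the max norm on each row of the advantage is replaced by any fixed permutation-invariant norm.

Theorems 3 and 4 have exactly the hypotheses of [5]. For BIRL, [5] assumes $C_2\ge\beta\log\frac1{A\pi_{\min}}$, which is too weak. Take one state, $\pi_E=(1/4,3/4)$, $\beta=1$ and $C_2=\log2$. The assumption holds, but every feasible reward has $A^*=(-\log3,0)$, so $K^{\rm BIRL}$ is empty. Theorem 5 covers every instance of the original statement in which a centroid exists.

## 5 Conclusion

We proved the centroid formulas of [5] by symmetry. For an optimal expert, a volume-preserving map makes the states independent, and the value $1/A$ appears because the actions of an unvisited state are interchangeable. The only determinant identity needed is $|\det(k_\pi W_\pi)|=1$, which is the definition of $k_\pi$.

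**Limitations and future directions.** Like [5], we consider finite MDPs and assume $\mathcal S_E=\mathcal S$ for MCE and BIRL. It would be interesting to describe those two centroids in unreachable states.

## A Additional Related Work

The priors and the three formulas are due to [5], as is the idea of choosing $k_\pi$ to offset $\det W_\pi$. Our proof shares that cancellation with theirs, along with the decomposition into value and advantage. What we add is the map onto a product set and the symmetry argument that replaces integration and counting. For MCE and BIRL, we keep their parametrization and observe that no change of variables is needed.

Lemma 1 is standard, and we prove it only for completeness. The term $BV$ is potential shaping [9], and the telescoping step is a form of the performance difference identity [4]. The decomposition underlies the descriptions of feasible sets in [3, 7]. The word "normal" comes from [8], and [2] shows that reward space is homeomorphic to the product of the normal rewards with $\mathbb R^S$.

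If $k_{\pi_q}$ is replaced by $1$, Eq. (2) becomes the map from $Q$-functions to rewards that [1] uses for sampling, whose Jacobian depends on the policy. Permutations of rewards are used in [14] to compare the probabilities that different actions are optimal. That argument relies on symmetries of the environment, which we do not need.

## B Proofs for Section 4.1

**Proof of Lemma 1.** The function $M_\lambda$ is monotone and satisfies $M_\lambda(x+c)=M_\lambda(x)+c$, so it is 1-Lipschitz in the max norm. The array $\eta=r-BV$ is $\lambda$-normal exactly when $V=M_\lambda(r+\gamma PV)$ row by row. The right-hand side is a $\gamma$-contraction in $V$, so there is exactly one such $V$.

The expected discounted sum of $BV$ along a trajectory from $s$ telescopes to $V(s)$. Hence, for every policy $\pi$,
$$V^\pi_\lambda(s;r)=V(s)-\mathbb E_{\pi,s}\sum_{t\ge0}\gamma^tg(s_t),\qquad g(s):=\sum_a\pi(a|s)\big(\lambda\log\pi(a|s)-\eta(s,a)\big).$$
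For $\lambda=0$, $g(s)$ is an average of the nonnegative numbers $-\eta(s,a)$. For $\lambda>0$, it is $\lambda$ times the KL divergence of $\pi(\cdot|s)$ from the distribution $e^{\eta(s,\cdot)/\lambda}$. In both cases $g(s)\ge0$, with equality exactly when the condition in (b) holds at $s$. Some policy meets this condition in all states. Therefore $V=V^*_\lambda$, $\eta=r-BV=A^*_\lambda$, and (b) holds. ∎

**Proof of Proposition 2.** The array $\eta=q-v_q$ is $0$-normal, so Lemma 1(a) gives Eq. (3). Since $\pi_q=\pi_\eta$, the map $\Phi$ is the composition
$$q\ \longmapsto\ (\eta,v_q)\ \longmapsto\ (\eta,k_{\pi_\eta}v_q)\ \longmapsto\ \eta+B(k_{\pi_\eta}v_q),$$
where each pair consists of a $0$-normal array and a vector in $\mathbb R^S$. All three steps are bijections, the last one by Lemma 1(a).

On the set $\{q:\pi_q=\pi\}$, we have $v_q(s)=q(s,\pi(s))$, so $\Phi$ agrees with a linear map. By Eq. (1), this map sends the $S$ entries $v_q$ to $k_\pi W_\pi v_q$, and it adds a linear function of $v_q$ to each other entry. It is therefore block triangular, with diagonal blocks $k_\pi W_\pi$ and $I$, and its determinant is $\pm1$. These finitely many sets partition $\mathbb R^{SA}$ and have disjoint images, so $\Phi$ preserves volume. ∎

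## C Proofs for Section 4.2

**Proof of Theorem 3.**

*Reduction to bandits.* Define the following bounded sets, all of positive volume:
$$D:=\{x\in\mathbb R^A:\ |\max x|\le C_1,\ \|x-\max x\|_\infty\le C_2\},\qquad D_a:=\{x\in D:\ x_a=\max x\},$$
$$X:=\prod_{s\in\mathcal S_E}D_{\pi_E(s)}\times\prod_{s\notin\mathcal S_E}D.$$
Outside finitely many hyperplanes, each row of $q$ has a unique maximizer, so $\Pi^*(\Phi(q))=\{\pi_q\}$ by Lemma 1(b). For such $q$, Eq. (3) and Lemma 1(b) show that:

- $\Phi(q)\in\mathscr R^{\rm OPT}$ if and only if every row of $q$ lies in $D$;
- $\Phi(q)\in\mathcal R^{\rm OPT}$ if and only if $q(s,\pi_E(s))=v_q(s)$ for all $s\in\mathcal S_E$.

By Proposition 2, $K^{\rm OPT}=\Phi(X)$ up to a null set, and its centroid is $\mathbb E[\Phi(q)]$ for $q$ uniform on $X$.

*Reversing the values.* The map $q\mapsto q-2v_q$ negates $v_q$ and leaves $q-v_q$ and $\pi_q$ unchanged, so it maps $X$ onto itself. It preserves volume, because on each set $\{\pi_q=\pi\}$ it agrees with a linear involution. It changes the sign of $k_{\pi_q}Bv_q$, which therefore has mean zero. Hence
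$$\mathbb E[\Phi(q)]=\mathbb E[q-v_q].\tag{4}$$

*Permuting the actions.* Each row $x$ of $q$ is uniform on its own factor of $X$. On $D_a$, the vector $x-\max x$ vanishes at $a$, and its other coordinates are exchangeable and almost surely negative. Its mean is therefore $\alpha(e_a-1)$ for some $\alpha>0$, where $e_a$ is the $a$-th unit vector. (If $A=1$, any $\alpha$ will do.)

Swapping actions $a$ and $b$ maps $D_a$ onto $D_b$, so these sets have the same volume and the same $\alpha$. They cover $D$ and overlap only in null sets. The mean of $x-\max x$ on $D$ is thus the average of the vectors $\alpha(e_a-1)$, which has all entries equal to $\alpha(1/A-1)$.

By Eq. (4), the centroid is $\alpha(r^{\rm OPT}-1)$. ∎

**Proof of Theorems 4 and 5.** For MCE, Lemma 1(b) says that $r$ is feasible exactly when $A^*_\lambda=\eta^{\rm MCE}$. For BIRL, $r$ is feasible exactly when each row of $A^*-\beta\log\pi_E$ is constant. Since each row of $A^*$ has maximum zero, this means $A^*=\eta^{\rm BIRL}$.

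The array $\eta^{\rm MCE}$ is $\lambda$-normal, and $\eta^{\rm BIRL}$ is $0$-normal. By Lemma 1(a), the feasible rewards in model $m$ are therefore the arrays $\eta^m+BV$, where $V\in\mathbb R^S$ is the corresponding (soft-)optimal value. Hence $K^m$ is empty if $\|\eta^m\|_\infty>C_2$, and otherwise
$$K^m=\eta^m+B\,[-C_1,C_1]^S.$$
This is an $S$-dimensional parallelepiped symmetric about $\eta^m$, so its centroid is $\eta^m$. The stated conditions follow from $\|\eta^{\rm MCE}\|_\infty=\lambda\log(1/\pi_{\min})$ and $\|\eta^{\rm BIRL}\|_\infty=\beta\log\kappa$. ∎
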